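\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}\newcommand{\EE}{\mathbb E}
\newcommand{\St}{\mathbb S}\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}\newcommand{\cC}{\mathcal C}\newcommand{\rmd}{\mathrm d}
\newcommand{\TV}{\mathsf{TV}}\newcommand{\KL}{\mathsf{KL}}\newcommand{\Q}{\mathsf Q}
\newcommand{\DPnP}{\textsf{\upshape DPnP}}\newcommand{\DDS}{\textsf{\upshape DDS}}
\newcommand{\PCS}{\textsf{\upshape PCS}}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sig}{sig}\DeclareMathOperator{\sech}{sech}
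\allowdisplaybreaks

\title{Plug-and-Play Diffusion Posterior Sampling without Annealing:\\
Polylogarithmic Denoiser Complexity and a Resolution Limit\\ for Nonlinear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion plug-and-play (\DPnP) samples the posterior of an inverse problem by alternating a likelihood step with a denoising step, which runs a pretrained diffusion model from noise level $\eta$. For nonlinear forward models, its consistency requires $\eta\to0$, and in that limit the chain stops moving. We show that annealing is unnecessary. For a log-likelihood of $m$ variables that is analytic with bounded partial derivatives in a complex strip, we construct a surrogate with which \DPnP, run at the single level $\eta^2\asymp1/\log(m/\eps)$, is $\eps$-consistent for \emph{every} prior. The corrected chain needs only polylogarithmically many denoising calls, in both dimension and accuracy, whenever the posterior satisfies a log-Sobolev inequality with bounded constant after Gaussian smoothing at this scale. The prior may be discrete or singular. The best previous bound for nonlinear likelihoods grows as $\sqrt d$ in dimension $d$ and assumes a log-concave prior.

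We also show that this scale is optimal among all algorithms that use the prior through denoising. For one-bit quantized sensing, $O(\log^2d)$ calls suffice if the posterior is well connected at resolution $c/\sqrt{\log d}$, whereas $\exp(\sqrt d)$ calls can be necessary at resolution $C/\sqrt{\log d}$. Linear problems remain easy at constant resolution. Analyticity cannot be dropped: with $r$ bounded derivatives, the critical resolution is $d^{-1/r}$ up to logarithms.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, nonlinear inverse problems, posterior sampling, plug-and-play, query complexity

\tableofcontents

\section{Introduction}

An inverse problem asks for an image $x^\star\in\RR^d$ given measurements $y$ that are noisy, incomplete, and often nonlinear. In the Bayesian formulation, $x^\star$ has a prior $p^\star$, the measurements have a known log-likelihood $\cL(x)=\cL(x;y)$, and one wants samples from the posterior
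\[
p_y(\rmd x)\propto e^{\cL(x)}\,p^\star(\rmd x).
\]

\paragraph{Diffusion models as plug-and-play priors.} A diffusion model trained on $p^\star$ solves one inverse problem without further training: it samples the posterior given an observation corrupted by white Gaussian noise of any level $\eta$. The \DPnP{} method of \citet{XC} uses this denoising sampler to treat general forward models, by alternating it with a step that involves only $\cL$.

Xu and Chi proved two guarantees, which pull in opposite directions. Consistency holds when $\eta$ is annealed to zero infinitely slowly. The non-asymptotic and robustness bounds hold at a fixed $\eta$, but concern a distorted posterior, in which $e^{\cL}$ is blurred at scale $\eta$. The distortion accumulates over pixels, so it is small only when $\eta$ is polynomially small in $d$. The chain then takes tiny steps, and it needs exponential time to cross even narrow gaps in the support of the prior.

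For linear models with Gaussian noise, the blur can be undone in closed form \citep{Marnissi,BH,WWD}. For nonlinear models, undoing it means solving the heat equation backwards, which in general has no solution. This leads to the following question.
\begin{center}
\emph{Can plug-and-play sampling be consistent for nonlinear forward models without annealing,\\ and what does nonlinearity cost?}
\end{center}

\subsection{Our contribution}

\begin{itemize}
\item \emph{Consistency at a single noise level.} For analytic log-likelihoods of $m$ variables, which need not be concave or separable, we construct a surrogate likelihood by a truncated backward heat flow. With this surrogate, the bias of \DPnP{} is exponentially small in $1/\eta^2$, uniformly over priors, so $\eta^2\asymp1/\log(m/\eps)$ suffices (Theorem~\ref{thm:consistency}). The denoising step is unchanged, and the likelihood step runs in polynomial time.

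\item \emph{Polylogarithmically many denoising calls.} For every prior, the corrected chain inherits, within a factor of two, the entropy contraction guarantee of an ideal chain that has a diffusion model \emph{of the posterior itself} (Theorem~\ref{thm:mixing}). Under a log-Sobolev inequality for the posterior, or only for its Gaussian smoothing, the number of calls is polylogarithmic in dimension and accuracy. There are instances on which this number is $O(\log d)$, while the uncorrected method needs $\exp(\widetilde\Omega(\sqrt d))$ calls under every annealing schedule (Proposition~\ref{prop:anneal}).

\item \emph{A matching resolution limit.} Call a posterior \emph{connected at resolution $s$} if its convolution with $\cN(0,s^2I_d)$ has a bounded log-Sobolev constant. Theorem~\ref{thm:limit} determines how large $s$ can be before every algorithm needs superpolynomially many denoising calls:
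\begin{center}
\begin{tabular}{lll}
\toprule
Likelihood & Tractable & Intractable\\
\midrule
linear-Gaussian & $s\le c$ & (not studied here)\\
quantized sensing (analytic) & $s\le c/\sqrt{\log d}$ & $s\ge C/\sqrt{\log d}$\\
pixelwise, $r$ bounded derivatives & $s\le c\,d^{-1/r}/\sqrt{\log d}$ & $s\ge d^{-1/r}\log^2d$\\
\bottomrule
\end{tabular}
\end{center}
In particular, nonlinear problems can be exponentially harder than linear ones under the same assumption on the posterior. For quantized sensing with dithering level $\theta$, we also find the sharp noise level up to which \DPnP{} can be debiased: it is $\pi\theta\sqrt{2/\log d}$ (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Related works}

\paragraph{Split Gibbs and plug-and-play samplers.} \DPnP{} is a split Gibbs sampler \citep{Vono19}, as are the methods of \citet{BB,Coeurdoux,Wu}. For log-concave targets, \citet{Vono22} balanced its bias against its mixing time and obtained bounds polynomial in $d$ and $1/\eps$. The closest works to ours remove the bias for quadratic $\cL$, through exact data augmentation \citep{Marnissi}, tilted transport \citep{BH}, or Gaussian deconvolution \citep{WWD}. The idea of deconvolving the likelihood comes from this literature.

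\paragraph{Composite sampling.} The denoising sampler is the restricted Gaussian oracle of \citet{LST}, who used $\widetilde O(\kappa d)$ calls for composite log-concave targets with condition number $\kappa$. The best bound we know is $\widetilde O(\kappa\sqrt d)$, due to \citet{LC}, for a log-concave prior and a smooth likelihood. Their likelihoods are more general than ours, and their bound also counts likelihood gradients. We allow arbitrary priors, weaken the isoperimetric assumption, and remove the power of $d$ from the number of oracle calls.

Nearly dimension-free bounds are known in other settings: for certain strongly log-concave generalized linear models \citep{LSV}, for probit regression \citep{AZ}, whose likelihood is exactly a Gaussian mixture, and for well-conditioned potentials with gradient access \citep{OpenAI}. These results do not treat a prior that is available only through denoising.

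\paragraph{Guarantees and hardness for diffusion priors.} For linear measurements, polynomial-time posterior sampling is known for log-concave priors \citep{XGP} and sparse priors \citep{LXC}. It is intractable in general \citep{Gupta}. Like \citet{Gupta}, our lower bounds use fine periodic structure that Gaussian noise erases. They differ in that the hard posterior is well connected, at a resolution where linear problems are easy.

\paragraph{Backward heat flow.} Inversion of Gaussian convolution is classical \citep{HW}. \citet{LBP} used approximate inverses to transform scalar Gaussian observations into other observation models. We need an inverse in many interacting variables that is positive and has uniformly small \emph{relative} error. Our estimates use Nagumo's form of the Cauchy inequalities \citep[see][]{Walter}, optimal truncation as in backward error analysis \citep{BG}, and a branching estimator in the spirit of \citet{LS}. Our comparison of Markov chains uses the Holley--Stroock perturbation argument \citep[see][]{BGL}.

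\subsection{Paper organization and notation}

Section~\ref{sec:prelim} reviews \DPnP. Section~\ref{sec:alg} develops the corrected algorithm, Section~\ref{sec:theory} states the guarantees and lower bounds, and Section~\ref{sec:disc} concludes. All proofs are in the appendices.

\paragraph{Notation.} We write $\varphi_t$ for the density of $\cN(0,tI)$, in the dimension given by the context, and $\sig(x)=1/(1+e^{-x})$. For functions or measures, $a=e^{\pm\eps}b$ means $e^{-\eps}b\le a\le e^\eps b$. Total variation takes values in $[0,1]$. The complex strip is $\St_\rho=\{z\in\CC^m:\|\mathrm{Im}\,z\|_\infty<\rho\}$, and $z\cdot z'=\sum_iz_iz_i'$, without conjugation.

\section{Diffusion plug-and-play}\label{sec:prelim}

\subsection{The two samplers}

The \emph{denoising diffusion sampler} $\DDS(z,\eta)$ returns a draw from the law proportional to $\varphi_{\eta^2}(z-x)p^\star(\rmd x)$. The case $\eta=\infty$ is a draw from $p^\star$. \citet{XC} showed how to implement it from the unconditional scores. Each call is one run of the diffusion model, and we measure complexity by the number of calls.

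The \emph{proximal consistency sampler} \PCS{} maps $x$ to a draw from the density proportional to $e^{\cL(z)}\varphi_{\eta^2}(z-x)$. Alternating the two samplers gives a chain with stationary law proportional to
\begin{equation}\label{eq:biased}
(e^{\cL}*\varphi_{\eta^2})(x)\,p^\star(\rmd x).
\end{equation}

\subsection{Mixing at a given resolution}

With a diffusion model of the posterior, one could repeatedly add noise $\cN(0,s^2I_d)$ and remove it. This ideal chain is the proximal sampler \citep{LST}. For a probability measure $\mu$, let $\gamma(\mu,s)$ be the largest $\gamma\in[0,1]$ such that
\[
\KL(\mu'*\varphi_{s^2}\,\|\,\mu*\varphi_{s^2})\le(1-\gamma)\,\KL(\mu'\,\|\,\mu)\qquad\text{whenever }\KL(\mu'\,\|\,\mu)<\infty.
\]
Each step of the ideal chain multiplies the relative entropy by at most $1-\gamma(p_y,s)$.

We say that $\mu$ satisfies a log-Sobolev inequality (LSI) with constant $C$ if $\mathrm{Ent}_\mu(f^2)\le2C\,\EE_\mu\|\nabla f\|^2$ for all smooth $f$. We use the following standard facts \citep{BGL}. An $\alpha$-strongly log-concave law has constant $1/\alpha$. A product law has the largest constant of its factors. Convolution with $\varphi_t$ adds at most $t$ to the constant. Reweighting by a function with values in $[a,b]$ multiplies it by at most $b/a$.

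If $\mu$ has LSI constant $C$, then $\gamma(\mu,s)\ge s^2/(C+s^2)$. This is the forward step in the LSI analysis of \citet{CCSW}. Combined with data processing, it gives, for $0\le s<s'$,
\begin{equation}\label{eq:lsi}
\mu*\varphi_{s^2}\text{ has LSI constant }C\quad\Longrightarrow\quad\gamma(\mu,s')\ge\frac{s'^2-s^2}{C+s'^2-s^2}.
\end{equation}
For $s>0$, the hypothesis allows $\mu$ to be discrete or to have disconnected support.

\section{Posterior sampling without annealing}\label{sec:alg}

\subsection{Problem formulation}

The prior $p^\star$ is an arbitrary Borel probability measure on $\RR^d$, and $y$ is fixed and arbitrary.

\begin{assumption}\label{as:main}
The log-likelihood is bounded above and has the form $\cL(x)=F(Ax)$, where $A\in\RR^{m\times d}$ has operator norm at most $1$. The function $F:\RR^m\to\RR$ extends holomorphically to $\St_\rho$, where it satisfies $\|\nabla F\|_\infty\le G$.
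\end{assumption}

The normalization of $A$ only rescales $F$. The bound applies to each partial derivative separately, so $F$ may vary by order $m$. By Cauchy's inequality, the rows of the Hessian on $\RR^m$ have $\ell_1$ norm at most
\[
\beta\coloneqq G/\rho,
\]
and by symmetry its operator norm is at most $\beta$. In the following examples, $\rho$ and $G$ do not depend on the dimension.
\begin{itemize}
\item \emph{Quantized sensing and logistic models.} Here $F(u)=\sum_i\log\sig(y_iu_i/\theta)$ with $y_i=\pm1$, and one can take $\rho=\pi\theta/2$ and $G=1/\theta$. The case $A=I_d$ is the quantized sensing problem of \citet{XC}.
\item \emph{Nonlinear maps with Gaussian noise.} Let $y=\mathcal B(Ax)+\cN(0,\sigma^2I)$. Suppose that on $\St_\rho$ the map $\mathcal B$ is holomorphic, $\|\mathcal B-y\|_\infty\le R$, and the columns of its Jacobian have $\ell_1$ norm at most $H$. Then $G=RH/\sigma^2$. This covers a fixed convolutional network with $\tanh$ layers and bounded measurements, at any image size.
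\end{itemize}

\begin{remark}[Bounded range]\label{rem:local}
If $Ax$ lies in a bounded box for $p^\star$-almost every $x$, it is enough that the conditions on $F$ hold within distance $\rho$ of that box. This costs one more logarithmic factor (Appendix~\ref{app:local}). It covers, for example, phase retrieval from intensities and Poisson counts with a positive background.
\end{remark}

\subsection{Key ingredient: running the heat flow backwards}

In view of \eqref{eq:biased}, we want a surrogate $\widetilde F$ with $e^{\widetilde F}*\varphi_{\eta^2}=e^F$. An exact solution rarely exists: the left side is an entire function, while $\sig$, for instance, has poles. An approximate solution must be positive. Its relative error must also be small everywhere, because the prior may put its mass anywhere. We build one in three steps.

\begin{itemize}
\item[1)] \emph{Step 1: passing to logarithms.} For a function $\Phi$, the flow $V=\log(e^\Phi*\varphi_r)$ solves $\partial_rV=\frac12\Delta V+\frac12\nabla V\cdot\nabla V$. Its formal Taylor coefficients $V_j=V_j[\Phi]$ in $r$ are given by
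\begin{equation}\label{eq:rec}
V_0=\Phi,\qquad (j+1)V_{j+1}=\frac12\Delta V_j+\frac12\sum_{a+b=j}\nabla V_a\cdot\nabla V_b .
\end{equation}
For an integer $J\ge1$, let $V^{(r)}=V^{(r)}[\Phi]=\sum_{j=0}^Jr^jV_j$. This is defined for negative $r$ as well, and its exponential is positive.

\item[2)] \emph{Step 2: bounding the coefficients.} The full series typically diverges, and each Laplacian has $m$ terms. Nevertheless, the first $J$ coefficients grow at a rate that does not involve $m$. Put
\begin{equation}\label{eq:tau}
\tau=\frac{\rho^2}{64e\,(J+\rho G)},\qquad B=m(1+\rho G).
\end{equation}

\begin{lemma}[Growth of the coefficients]\label{lem:coef}
Let $\Phi$ be holomorphic on $\St_\rho$ with $\|\nabla\Phi\|_\infty\le G$. For $0\le j\le J$ and $z\in\St_{\rho/2}$, the gradient $\nabla V_j(z)$ is the mean of a random vector that has $\ell_\infty$ norm at most $G\tau^{-j}$ and is computed from at most $j+1$ evaluations of $\nabla\Phi$. Moreover, $|V_j|\le B\tau^{-j}$ on $\RR^m$ for $1\le j\le J$.
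\end{lemma}

\item[3)] \emph{Step 3: truncating.} The truncated series therefore follows the heat flow in both directions of time, with an error exponentially small in $J$.

\begin{lemma}[Two-sided heat flow]\label{lem:flow}
If in addition $\Phi$ is real on $\RR^m$, then for $-\tau/4\le a<b\le\tau/4$,
\[
e^{V^{(a)}}*\varphi_{b-a}=e^{\pm B2^{-J}}\,e^{V^{(b)}}\qquad\text{on }\RR^m .
\]
\end{lemma}
\end{itemize}

\subsection{Our algorithm: corrected plug-and-play}

Given an accuracy $\eps\in(0,1/5]$, set
\begin{equation}\label{eq:param}
J=\Big\lceil\log_2\frac{3B}{\eps}\Big\rceil,\qquad
\eta^2=\frac{\tau}{32}\asymp\frac1{\beta+\rho^{-2}\log(m/\eps)},\qquad
\widetilde F=V^{(-\eta^2)}[F].
\end{equation}
The first terms are $\widetilde F=F-\frac{\eta^2}2(\Delta F+\|\nabla F\|^2)+\cdots$. When $A=I_d$, Algorithm~\ref{alg:main} is exactly \DPnP{} with a constant schedule and with $\widetilde F$ in place of $\cL$.

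\begin{algorithm}[ht]
\caption{Corrected diffusion plug-and-play}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: $F$, $A$, accuracy $\eps$, number of iterations $K$. Define $\eta$ and $\widetilde F$ by \eqref{eq:param}.
\STATE \textbf{Initialization}: Draw $\widehat x_0\sim p^\star$.
\FOR{$k=0,\dots,K-1$}
\STATE (1) \emph{Corrected} \PCS: draw $z\in\RR^m$ with density proportional to $e^{\widetilde F(z)}\varphi_{\eta^2}(z-A\widehat x_k)$, and set
\[
\widehat x_{k+\frac12}=\widehat x_k+A^\top(z-A\widehat x_k)+\eta\,(I_d-A^\top A)^{1/2}w,\qquad w\sim\cN(0,I_d).
\]
\STATE (2) \emph{Denoising}: draw $\widehat x_{k+1}=\DDS(\widehat x_{k+\frac12},\eta)$.
\ENDFOR
\STATE \textbf{Output}: $\widehat x_K$.
\end{algorithmic}
\end{algorithm}

Although $\widetilde F$ involves derivatives of order $2J$, none of them has to be computed.

\begin{proposition}[Cost of the likelihood step]\label{prop:pcs}
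The density in step (1) is strongly log-concave with condition number at most $3$. It can be sampled within total variation $\delta$ using $\mathrm{poly}(B,J,1/\delta)$ evaluations of $\nabla F$ at points of $\St_\rho$, and no access to the prior.
\end{proposition}

If $F$ is a sum of functions of single coordinates, then so is $\widetilde F$, and step (1) splits into $m$ one-dimensional problems.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Consistency at a fixed noise level}

\begin{theorem}[Consistency]\label{thm:consistency}
Under Assumption~\ref{as:main} and with the parameters \eqref{eq:param},
\[
e^{\widetilde F}*\varphi_{\eta^2}=e^{\pm\eps}e^F\qquad\text{on }\RR^m .
\]
For every prior, Algorithm~\ref{alg:main} with exact subroutines is reversible with respect to a law $\widetilde p=e^{\pm2\eps}p_y$.
\end{theorem}

The error is multiplicative, so the stationary law also gives nearly the correct probability to rare events.

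\subsection{Non-asymptotic error analysis}

We adopt the error model of \citet{XC}: on every input, the two subroutines are within $\eps_\PCS$ and $\eps_\DDS$ of their targets in total variation. Let $D_0=\sup\cL-\EE_{p^\star}\cL$.

\begin{theorem}[Mixing and robustness]\label{thm:mixing}
In the setting of Theorem~\ref{thm:consistency}, let $\gamma=\gamma(p_y,\eta/\sqrt2)$. For every prior, one exact iteration multiplies the relative entropy to $\widetilde p$ by at most $1-\gamma/2$. With inexact subroutines,
\begin{equation}\label{eq:main}
\TV(p_{\widehat x_K},p_y)\le2\eps+\sqrt{1+D_0}\;e^{-\gamma K/4}+(K+1)(\eps_\DDS+\eps_\PCS).
\end{equation}
In particular, suppose $p_y*\varphi_{s^2}$ has LSI constant $C_{\mathsf{LS}}$ for some $0\le s\le\eta/2$. Then the first two terms of \eqref{eq:main} add up to at most $3\eps$ after
\[
K=O\bigg(\Big(1+C_{\mathsf{LS}}\Big(\beta+\frac{\log(m/\eps)}{\rho^2}\Big)\Big)\log\frac{1+D_0}{\eps}\bigg)
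\]
iterations.
\end{theorem}

\paragraph{Dependence on dimension and accuracy.} Suppose $\rho$, $G$ and $C_{\mathsf{LS}}$ are constants, and $m$ and $D_0$ are polynomial in $d$. Then $K=O(\log^2(d/\eps))$, and subroutine errors are amplified by only this factor. The bound is against the true posterior. For general priors $\gamma$ may be tiny, which is consistent with \citet{Gupta}.

\paragraph{Why the chain mixes.} A Gibbs sampler mixes quickly when the auxiliary variable $z$ reveals little about $x$. We show that $z$ reveals essentially no more than a Gaussian observation. Imagine a second variable $z'$, drawn from the corrected \PCS{} for $-F$. The average $(z+z')/2$ is sufficient for $x$, and by the next lemma it is almost exactly Gaussian.

\begin{lemma}[Gaussian completion]\label{lem:complete}
Let $t=\eta^2$, $\nu=\exp V^{(-t)}[F]$ and $\nu'=\exp V^{(-t)}[-F]$. For all $u\in\RR^m$,
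\[
\int\nu(u+v)\,\nu'(u-v)\,\varphi_{t/2}(v)\,\rmd v=e^{\pm\eps}.
\]
\end{lemma}

The error term cannot be removed in general. By Cram\'er's theorem, a sum of independent vectors is Gaussian only if both are.

\paragraph{Annealing is not a substitute.} The next example shows that the gain over \DPnP{} can be exponential.

\begin{proposition}\label{prop:anneal}
Consider quantized sensing with $\theta=1$, take $\eps=1/20$ in \eqref{eq:param}, and let $p^\star$ be uniform on $\{\pm\eta/4\}^d$. With exact subroutines, Algorithm~\ref{alg:main} reaches total variation $1/2$ in $O(\log d)$ iterations. For large $d$, uncorrected \DPnP{} started from the prior needs $\exp(c\sqrt d/\log^{3/2}d)$ iterations under every deterministic schedule $(\eta_k)$.
\end{proposition}

\subsection{The resolution limit}

Theorem~\ref{thm:mixing} handles posteriors that are connected at resolution of order $1/\sqrt{\log d}$. We now ask whether any method can go further.

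Given $\cL$ and $s$, consider all priors for which $D_0\le d^2$ and $p_y*\varphi_{s^2}$ has LSI constant at most $10^4$. The particular constants only fix the class. Let $\Q(\cL,s)$ be the least $Q$ such that some randomized algorithm, making at most $Q$ calls to the exact \DDS, comes within total variation $1/2$ of $p_y$ for every such prior. The algorithm knows $\cL$, has unlimited computing power, and chooses each query $(z,\eta)\in\RR^d\times(0,\infty]$ adaptively.

\begin{theorem}[Resolution limit]\label{thm:limit}
Let $d$ be large and $s\le1$. The constants below may depend on $\beta$, $\theta$ or $r$.
\begin{enumerate}
\item[(i)] \emph{Linear models.} If $\cL$ is a concave quadratic with Hessian norm at most $\beta$, then $\Q(\cL,s)=O(\log d)$ for $s^2\le1/(8\beta)$.
\item[(ii)] \emph{Quantized sensing.} There are $c,C>0$ such that, for every $y\in\{\pm1\}^d$,
\begin{align*}
\Q(\cL,s)&=O(\log^2d)&&\text{if }s^2\le c/\log d,\\
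\Q(\cL,s)&\ge\exp\big(de^{-C/s^2}\big)\ge\exp(\sqrt d)&&\text{if }s^2\ge2C/\log d .
\end{align*}
\item[(iii)] \emph{Analyticity is necessary.} Let $\cL=\sum_i\ell(x_i)$, where $\ell$ is fixed, Lipschitz, bounded above, and uniformly within $1/2$ of a concave function. If $\ell$ is not real-analytic, then for every $c>0$ there are infinitely many $d$ with $\Q(\cL,\sqrt{c/\log d})\ge\exp(\sqrt d)$.
\item[(iv)] \emph{Finite smoothness.} Fix an integer $r\ge1$. Consider $\cL=\sum_i\ell(x_i)$ with $\ell$ bounded above and $|\ell^{(j)}|\le1$ for $1\le j\le r$. For every such $\ell$,
\[
\Q(\cL,s)=O(d^{2/r}\log^2d)\qquad\text{if }s\le c\,d^{-1/r}/\sqrt{\log d}.
\]
For every $s\ge d^{-1/r}\log^2d$, some such $\ell$ has $\Q(\cL,s)\ge\exp\big(c\,d\,(s/\sqrt{\log d})^r\big)$, which is superpolynomial.
\end{enumerate}
\end{theorem}

At a small constant resolution, parts (i) and (ii) separate linear from nonlinear problems by $O(\log d)$ versus $e^{\Omega(d)}$ calls. This happens even though the nonlinear log-likelihood is concave, analytic and pixelwise.

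For the bias alone, the threshold can be located exactly. It is set by the poles of the likelihood at $\pm i\pi\theta$.

\begin{theorem}[Critical noise level]\label{thm:sharp}
Consider quantized sensing with fixed $\theta$. Fix $\kappa\in(0,1)$, let $d\to\infty$, and put $\eta_{\mathsf c}=\pi\theta\sqrt{2/\log d}$.
\begin{enumerate}
\item[(i)] If $\eta\le(1-\kappa)\eta_{\mathsf c}$, there is an explicit pixelwise surrogate likelihood with which the stationary law of \DPnP{} at level $\eta$ is within $o(1)$ of $p_y$ in total variation, uniformly over priors.
\item[(ii)] If $\eta\ge(1+\kappa)\eta_{\mathsf c}$, then for every surrogate likelihood whose convolution with $\varphi_{\eta^2}$ is finite, some prior makes this distance $1-o(1)$.
\end{enumerate}
\end{theorem}

At the values $\theta=0.4$ and $d=3\cdot256^2$ used by \citet{XC}, the formula gives $\eta_{\mathsf c}\approx0.51$. This lies above their whole schedule, which runs from $0.4$ to $0.15$. The theorem is asymptotic, so this comparison is only indicative.

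\section{Discussion}\label{sec:disc}

For analytic forward models, the bias of plug-and-play sampling can be removed on the likelihood side, at a noise level that shrinks only logarithmically with dimension. For quantized sensing, no algorithm based on denoising calls can work at a coarser order of resolution. Several questions remain.
\begin{itemize}
\item \emph{Constants.} The constant in \eqref{eq:param} is far from the sharp value in Theorem~\ref{thm:sharp}, and the two thresholds in Theorem~\ref{thm:limit}(ii) differ by a constant factor. We have not tested the method numerically.
\item \emph{Score evaluations and score error.} We count calls to \DDS, each of which uses many score evaluations. We also assume that \DDS{} is accurate on every input. A guarantee under average score error would be valuable.
\item \emph{Nonsmooth models.} Phase retrieval from magnitudes does not satisfy Assumption~\ref{as:main}. Theorem~\ref{thm:limit}(iii) suggests that such models need further assumptions on the prior or on the measurements.
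\end{itemize}

\appendix

\section{The backward heat flow}

\subsection{Proof of Lemma~\ref{lem:coef}}

Write $g_j=\nabla V_j$, and let $\partial_v$ denote the derivative in direction $v\in\CC^m$. Differentiating \eqref{eq:rec} gives
\begin{equation}\label{eq:grec}
(j+1)g_{j+1}(z)=\frac12\Delta g_j(z)+\sum_{a+b=j}\partial_{g_a(z)}g_b(z).
\end{equation}
Let $\Lambda=4e(J+\rho G)$ and $M_j=G\,\mathrm{Cat}_j\Lambda^j$, where $\mathrm{Cat}_j\le4^j$ are the Catalan numbers. We prove the following by induction on $j\le J$.
\begin{quote}
For $0<\delta<\rho$ and $z\in\St_{\rho-\delta}$, there is an unbiased estimator $\widehat g_j(z)$ of $g_j(z)$ that uses at most $j+1$ evaluations of $\nabla\Phi$ and satisfies $\|\widehat g_j(z)\|_\infty\le M_j\delta^{-2j}$.
\end{quote}
For $j=0$, take $\widehat g_0=\nabla\Phi$, which is bounded by $G$ on all of $\St_\rho$.

For the inductive step, put $h_b=\delta/(2b+1)$ for $b\le j$. If $\|v\|_\infty\le1$ and $|\zeta|\le1$, then $z+h_b\zeta v\in\St_{\rho-(\delta-h_b)}$. The estimator $\widehat g_b$ at that point is bounded by $M_b(\delta-h_b)^{-2b}\le eM_b\delta^{-2b}$, where $0^0=1$. Now let $\zeta$ be uniform on the unit circle and $\xi$ uniform on $\{\pm1\}^m$, and use fresh randomness in each recursive call.
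\begin{itemize}
\item We have $\EE\,\partial_\xi^2=\Delta$. By Cauchy's formula, $(h_j\zeta)^{-2}\,\widehat g_j(z+h_j\zeta\xi)$ is therefore unbiased for $\frac12\Delta g_j(z)$. Its norm is at most $e(2j+1)^2M_j\delta^{-2j-2}$. No factor of $m$ appears, because $\|\xi\|_\infty=1$.
\item Let $Y=\widehat g_a(z)$. The vector $\|Y\|_\infty(h_b\zeta)^{-1}\,\widehat g_b(z+h_b\zeta Y/\|Y\|_\infty)$, taken to be zero if $Y=0$, has conditional mean $\partial_Yg_b(z)$. This is linear in $Y$, so the vector is unbiased for $\partial_{g_a(z)}g_b(z)$. Its norm is at most $e\rho(2b+1)M_aM_b\delta^{-2j-2}$.
\end{itemize}
Each of these estimators uses at most $j+2$ evaluations. Choose one term of \eqref{eq:grec} with probability proportional to its bound, and divide its estimator by that probability and by $j+1$. The result is unbiased for $g_{j+1}(z)$. By symmetry, $\sum_{a+b=j}(2b+1)M_aM_b=(j+1)\sum_{a+b=j}M_aM_b$. For $j<J$, the norm of the result is thus at most $\delta^{-2j-2}$ times
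\[
4eJM_j+e\rho\sum_{a+b=j}M_aM_b\le G\,\mathrm{Cat}_{j+1}\Lambda^j(4eJ+e\rho G)\le M_{j+1}.
\]
This closes the induction. Taking $\delta=\rho/2$ gives the bound $G(16\Lambda/\rho^2)^j=G\tau^{-j}$.

On $\RR^m$, this bound and Cauchy's inequality give, for $j,a,b\le J$,
\begin{equation}\label{eq:scalar}
|\Delta V_j|\le\frac{2mG}\rho\tau^{-j},\qquad|g_a\cdot g_b|\le mG^2\tau^{-a-b}.
\end{equation}
Since $\tau\le\rho/G$, we have $m(G/\rho+G^2)\le B/\tau$. Substituting \eqref{eq:scalar} into \eqref{eq:rec} yields $|V_{j+1}|\le B\tau^{-j-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

By \eqref{eq:rec}, the residual $R_r=\partial_rV^{(r)}-\frac12\Delta V^{(r)}-\frac12\|\nabla V^{(r)}\|^2$ equals
\[
R_r=-\frac12r^J\Delta V_J-\frac12\sum_{\substack{a',b'\le J\\a'+b'\ge J}}r^{a'+b'}g_{a'}\cdot g_{b'} .
\]
For $|r|\le\tau/4$, \eqref{eq:scalar} gives $|R_r|\le(B/\tau)(J+1)4^{-J}\le(B/\tau)2^{-J}$ on $\RR^m$.

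Let $X_s=u+W_s$, where $W$ is a standard Brownian motion. Put $T=b-a$ and $U_s=\nabla V^{(b-s)}(X_s)$. It\^o's formula gives
\[
V^{(a)}(X_T)-V^{(b)}(u)=\int_0^TU_s\cdot\rmd W_s-\frac12\int_0^T\|U_s\|^2\rmd s-\int_0^TR_{b-s}(X_s)\,\rmd s .
\]
Since $U$ is bounded, the exponential of the first two terms on the right has mean one. The last term is at most $B2^{-J}$ in absolute value. Exponentiating and taking expectations proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

Fix $u\in\RR^m$. For complex $r$ with $|r|\le\tau/8$, define
\[
\Phi_r(v)=V^{(-r)}[F](u+v)+V^{(-r)}[-F](u-v),\qquad H(r)=V^{(r/2)}[\Phi_r](0).
\]
The function $H$ is a polynomial in $r$. We bound it on the disc, show that it vanishes to high order at zero, and apply the Schwarz lemma.

\paragraph{Step 1: bounding $H$.} By Lemma~\ref{lem:coef}, $\Phi_r$ is holomorphic on $\St_{\rho/2}$ with $\|\nabla\Phi_r\|_\infty\le4G$. For the parameters $(\rho/2,4G)$, the quantities in \eqref{eq:tau} satisfy $\tau'\ge\tau/8$ and $B'\le2B$. The terms of order zero in $\Phi_r(0)$ cancel, so $|\Phi_r(0)|\le2B\sum_{j\ge1}8^{-j}\le B$. Lemma~\ref{lem:coef} does not require real values, and applying it to $\Phi_r$ gives
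\[
|H(r)|\le B+2B\sum_{j\ge1}2^{-j}=3B .
\]

\paragraph{Step 2: vanishing at zero.} The recursion \eqref{eq:rec} says that $\exp\big(\sum_{j\ge0}s^jV_j[\Phi]\big)=e^{s\Delta/2}e^\Phi$ as formal power series in $s$. Indeed, both sides solve the formal heat equation with the same initial value.

We now compute with formal series in $r$, modulo $r^{J+1}$, whose coefficients are smooth functions of $(u,v)$. Truncation at order $J$ does not affect these congruences. For $z=u+v$ and $z'=u-v$, we have $\Delta_z+\Delta_{z'}=\frac12(\Delta_u+\Delta_v)$. Hence
\[
e^{\Phi_r(v)}\equiv e^{-r(\Delta_z+\Delta_{z'})/2}e^{F(z)-F(z')}=e^{-r(\Delta_u+\Delta_v)/4}e^{F(u+v)-F(u-v)},
\]
and so
\[
e^{H(r)}\equiv e^{r\Delta_v/4}e^{\Phi_r}\big|_{v=0}\equiv e^{-r\Delta_u/4}e^{F(u+v)-F(u-v)}\big|_{v=0}=1 .
\]
The last equality holds because setting $v=0$ commutes with $\Delta_u$. Since $H(0)=0$, the polynomial $H$ is divisible by $r^{J+1}$.

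\paragraph{Step 3: conclusion.} At $t=\tau/32$, the Schwarz lemma gives $|H(t)|\le3B4^{-J-1}$. The function $\Phi_t$ is real on $\RR^m$, and $t/2\le\tau'/4$. Lemma~\ref{lem:flow} with $a=0$ and $b=t/2$ then shows that the integral in the statement is
\[
(e^{\Phi_t}*\varphi_{t/2})(0)=e^{\pm2B2^{-J}}e^{H(t)}=e^{\pm3B2^{-J}}.
\]
By \eqref{eq:param}, $3B2^{-J}\le\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:pcs}}

Let $t=\eta^2$. By Lemma~\ref{lem:coef}, $\|\nabla\widetilde F\|_\infty\le2G$ on $\St_{\rho/2}$. Hence $\|\nabla^2\widetilde F\|\le4G/\rho\le1/(2t)$ on $\RR^m$. The potential of the target is therefore $\alpha$-strongly convex and $L$-smooth, with $\alpha=1/(2t)$ and $L=3/(2t)$.

We use the following bound of \citet{VW}. With step size $h\le\alpha/(4L^2)$, the unadjusted Langevin algorithm has relative entropy at most $e^{-\alpha hN}\KL_0+8hmL^2/\alpha$ after $N$ steps. Start it from $\cN(A\widehat x_k,tI)$. The LSI for the target gives $\KL_0\le4tmG^2\le B$. Total variation $\delta/2$ is thus reached with $h\asymp t\delta^2/m$ and $Nh\asymp t\log(2B/\delta)$.

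The real part of $\sum_{j\le J}(-t)^j\widehat g_j$ is an unbiased estimator of $\nabla\widetilde F$. It has $\ell_\infty$ norm at most $2G$ and uses at most $(J+1)^2$ evaluations. Replace each gradient by the mean of $M$ independent copies. By convexity and the chain rule, the relative entropy between the two path laws is at most
\[
\frac{Nh}4\cdot\frac{4mG^2}M\lesssim\frac{B\log(2B/\delta)}M .
\]
Taking $M\asymp B\delta^{-2}\log(2B/\delta)$ and applying Pinsker's inequality completes the proof. \qed

\subsection{Details for Remark~\ref{rem:local}}\label{app:local}

Let the box be $\Omega=\prod_i[a_i,b_i]$, and suppose the conditions on $F$ hold at all complex points within $\ell_\infty$ distance $\rho$ of $\Omega$. Put $h=\rho/(4\sqrt J)$. Let $c_i$ be the projection of $\RR$ onto $[a_i-\rho/2,b_i+\rho/2]$, convolved with $\varphi_{h^2}$. Then $c_i$ is entire, and $|c_i'(z)|\le e^{1/2}$ for $|\mathrm{Im}\,z|<h$.

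The map $c=(c_1,\dots,c_m)$ thus sends $\St_h$ into the $\rho$-neighborhood of $\Omega$. So $F\circ c$ satisfies Assumption~\ref{as:main} with parameters $(h,2G)$. On $[a_i,b_i]$ we have $|c_i(x)-x|\le he^{-\rho^2/(8h^2)}$, which gives $|F\circ c-F|\le m\rho Ge^{-2J}\le\eps$ on $\Omega$. Replacing $F$ by $F\circ c$ changes the posterior, and the LSI constant of its smoothing, by a factor of at most $e^{2\eps}$.

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem~\ref{thm:consistency}}

Let $t=\eta^2$, and let $\nu,\nu'$ be as in Lemma~\ref{lem:complete}. Applying Lemma~\ref{lem:flow} to $F$ and to $-F$, with $a=-t$ and $b=0$, gives
\begin{equation}\label{eq:two}
\nu*\varphi_t=e^{\pm\eps}e^F,\qquad\nu'*\varphi_t=e^{\pm\eps}e^{-F}.
\end{equation}
The first identity is the first claim.

Let $\bar A\in\RR^{(m+d)\times d}$ be $A$ stacked on $(I_d-A^\top A)^{1/2}$, so that $\bar A^\top\bar A=I_d$. Regard $F$, $\nu$ and $\nu'$ as functions on $\RR^{m+d}$ of the first $m$ coordinates. Then \eqref{eq:two} and Lemma~\ref{lem:complete} hold in $\RR^{m+d}$, and $F(\bar Ax)=\cL(x)$. Consider the finite measure
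\[
M_1(\rmd x,\rmd z)=p^\star(\rmd x)\,\varphi_t(z-\bar Ax)\,\nu(z)\,\rmd z .
\]
The difference $\|z-\bar Ax\|^2-\|\bar A^\top z-x\|^2$ does not depend on $x$. So the conditional law of $x$ given $z$ is $\DDS(\bar A^\top z,\eta)$. The conditional law of $\bar A^\top z$ given $x$ is the one produced by step (1). Algorithm~\ref{alg:main} is therefore the Gibbs sampler for $M_1$. It is reversible with respect to the $x$-marginal $\widetilde p\propto(\nu*\varphi_t)(\bar Ax)\,p^\star(\rmd x)$, and \eqref{eq:two} gives $\widetilde p=e^{\pm2\eps}p_y$. \qed

\subsection{Proof of Theorem~\ref{thm:mixing}}

\paragraph{Step 1: conditional entropy.} Let $\psi(a,c)=a\log(a/c)-a+c\ge0$. For a finite measure $M$ on pairs $(x,\xi)$ and a function $f\ge0$, define
\[
\cE_M(f\mid\xi)=\inf_{c(\cdot)\ge0}\int\psi\big(f(x),c(\xi)\big)\,\rmd M .
\]
Let $\cE_M(f)$ be the same infimum over constants $c$. The minimizer is the conditional mean of $f$. These quantities are monotone in $M$, homogeneous in $M$ and in $f$, and they decrease when more variables are conditioned on.

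Suppose $M$ is a probability measure with $x$-marginal $\mu$ and kernel $P$ from $x$ to $\xi$, and that $f\mu$ is a probability measure with $\KL(f\mu\,\|\,\mu)<\infty$. Then
\begin{equation}\label{eq:chain}
\cE_M(f)=\KL(f\mu\,\|\,\mu),\qquad\cE_M(f\mid\xi)=\KL(f\mu\,\|\,\mu)-\KL\big((f\mu)P\,\|\,\mu P\big).
\end{equation}

\paragraph{Step 2: comparison with a Gaussian observation.} Along with $M_1$, define
\begin{align*}
M_2(\rmd x,\rmd z,\rmd z')&=M_1(\rmd x,\rmd z)\;e^{\cL(x)}\varphi_t(z'-\bar Ax)\,\nu'(z')\,\rmd z',\\
M_3(\rmd x,\rmd u)&=p^\star(\rmd x)\,e^{\cL(x)}\varphi_{t/2}(u-\bar Ax)\,\rmd u .
\end{align*}
By \eqref{eq:two}, the $(x,z)$-marginal of $M_2$ is $e^{\pm\eps}M_1$, and the $x$-marginals of $M_1$ and $M_3$ agree up to $e^{\pm\eps}$. In the variables $u=(z+z')/2$ and $v=(z-z')/2$,
\[
M_2=M_3(\rmd x,\rmd u)\;\nu(u+v)\nu'(u-v)\varphi_{t/2}(v)\,\rmd v .
\]
So $x$ and $v$ are conditionally independent given $u$. By Lemma~\ref{lem:complete}, the $(x,u)$-marginal of $M_2$ is $e^{\pm\eps}M_3$. Under $M_3$, after normalization, $x$ has law $p_y$. The statistic $\bar A^\top u$ is sufficient for $x$ and has conditional law $\cN(x,\frac t2I_d)$. Hence $\cE_{M_3}(f\mid u)\ge\gamma\,\cE_{M_3}(f)$ by \eqref{eq:chain}. Combining these facts,
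\begin{align*}
\cE_{M_1}(f\mid z)&\ge e^{-\eps}\cE_{M_2}(f\mid z)\ge e^{-\eps}\cE_{M_2}(f\mid u,v)=e^{-\eps}\cE_{M_2}(f\mid u)\\
&\ge e^{-2\eps}\cE_{M_3}(f\mid u)\ge e^{-2\eps}\gamma\,\cE_{M_3}(f)\ge e^{-3\eps}\gamma\,\cE_{M_1}(f).
\end{align*}
We have $e^{-3\eps}\ge1/2$. By \eqref{eq:chain}, the move from $x$ to $z$ multiplies the relative entropy by at most $1-\gamma/2$. The denoising step does not increase it.

\paragraph{Step 3: collecting the errors.} At initialization, $\KL(p^\star\,\|\,\widetilde p)\le D_0+2\eps$. By Pinsker's inequality, the exact chain is within $\sqrt{1+D_0}\,e^{-\gamma K/4}$ of $\widetilde p$ after $K$ iterations. Also $\TV(\widetilde p,p_y)\le2\eps$. Coupling the exact and inexact chains one call at a time, including the initial draw, gives \eqref{eq:main}. Finally, under the LSI hypothesis, \eqref{eq:lsi} gives $\gamma\ge\eta^2/(4C_{\mathsf{LS}}+\eta^2)$, and the bound on $K$ follows from \eqref{eq:param}. \qed

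\subsection{The upper bounds in Theorem~\ref{thm:limit}}

\paragraph{Part (i).} Write $\cL(x)=-\frac12x^\top Hx+b^\top x$, and put $t=1/(2\beta)$ and $S=I-tH$. Consider the Gibbs sampler for
\[
x\sim p_y,\qquad z\mid x\sim\cN(Sx+tb,\,tS).
\]
Expanding the squares shows that $x\mid z$ is $\DDS(z,\sqrt t)$. This is the known correction for linear models. One can generate $z$ from $u\sim\cN(x,tI)$ as $Su+tb+\cN(0,t(S-S^2))$. By data processing, each iteration multiplies the relative entropy by at most $1-\gamma(p_y,\sqrt t)$. For $s^2\le t/4$, \eqref{eq:lsi} bounds this rate below by a constant. Starting from the prior, $O(\log d)$ iterations suffice.

\paragraph{Part (ii).} Apply Theorem~\ref{thm:mixing} with $\eps=1/20$.

\paragraph{Part (iv).} Let $k$ be an even real function whose Fourier transform is smooth, compactly supported, and equal to $1$ near zero. Then $k$ is entire, has integral one and vanishing higher moments, and satisfies $\sup_{|b|\le1}\int|k(a+ib)|\,\rmd a<\infty$. Put $\ell_\rho=\ell*\rho^{-1}k(\cdot/\rho)$.

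Taylor's theorem gives $|\ell-\ell_\rho|\le C_r\rho^r$ on $\RR$. Also $|\ell_\rho'|\le C$ on the strip of half-width $\rho$. For $\rho=c_rd^{-1/r}$, replacing $\ell$ by $\ell_\rho$ changes $\cL$ by at most $1/20$. It therefore changes the posterior and the smoothed LSI constant by a factor of at most $e^{1/10}$. Now apply Theorem~\ref{thm:mixing} with $\eps=1/20$, for which $\eta^2\asymp d^{-2/r}/\log d$. \qed

\section{Proofs of the lower bounds}

\subsection{Hiding the posterior in random atoms}

Let $\cL=\sum_i\ell(x_i)$, where $\ell$ is $G$-Lipschitz and $\sup\ell-\ell(0)\le G$. For $a\in\RR^d$ and $0<v\le1$, let $q_{a,v}$ be the probability density proportional to $e^{\cL(x)}\varphi_v(x-a)$. The next lemma gives a lower bound from any test function that is large under the posterior $q_{0,1}$ but small under every Gaussian of width comparable to $s$.

\begin{lemma}\label{lem:hide}
There are $c_1\in(0,1/2)$ and $d_0$, depending only on $G$, with the following property. Let $d\ge d_0$, $1/d\le s\le1$, $v_0=c_1s^2$ and $v_1=s^2/(1+s^2)$. Suppose that $q_{0,1}$ has LSI constant at most $3$, and that a measurable $h:\RR^d\to[0,2^d]$ satisfies
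\[
\int hq_{0,1}\ge\frac23,\qquad\sup_a\int hq_{a,v_1}\le2,\qquad\sup_a\,(h*\varphi_{v_0})(a)\le\delta .
\]
Then $\Q(\cL,s)\ge1/(500\delta+5\cdot2^{-d})$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\int e^{\cL(x)-\cL(a)}\varphi_v(x-a)\,\rmd x\ge e^{-Gd}$. Also $\cL(x)-\cL(a)\le G^2d+\|x-a\|^2/(4v)$. With $C_G=e^{G+G^2}$, we obtain
\begin{equation}\label{eq:qbound}
q_{a,v}(x)\le(C_G/s)^d\,e^{-\|x-a\|^2/4}\qquad\text{for }v_1\le v\le1 .
\end{equation}
Let $\cC$ be a Poisson process of constant intensity $\lambda=(4C_G/s)^d$ on the ball $\{\|x\|\le d\}$. Define the random prior
\[
p^\star\propto\varphi_1(x)\,\rmd x+\frac{100}\lambda\sum_{x\in\cC}h(x)\varphi_1(x)\,\delta_x .
\]
On this ball, $\sup\cL-\cL=O(d^{3/2})$, and its mean under $\varphi_1$ is $O(d)$. So $D_0\le d^2$ for large $d$. Put
\[
Y(a,v)=\lambda^{-1}\sum_{x\in\cC}h(x)q_{a,v}(x).
\]
For $v\ge v_1$, \eqref{eq:qbound} shows that each point of $\cC$ contributes at most $2^{-d}$ to $Y(a,v)$.

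\paragraph{Step 1: the posterior concentrates on $\cC$.} The posterior odds of $\cC$ are $100\,Y(0,1)$. By \eqref{eq:qbound}, the integral of $hq_{0,1}$ outside the ball is $o(1)$, so $\EE Y(0,1)\ge1/2$. The variance of $Y(0,1)$ is at most $2^{-d}\EE Y(0,1)$. With probability $1-o(1)$, we therefore have $Y(0,1)\ge1/4$ and $p_y(\cC)\ge25/26$.

\paragraph{Step 2: the smoothed posterior satisfies an LSI.} Completing the square gives
\[
(p_y*\varphi_{s^2})(u)\propto(q_{0,1}*\varphi_{s^2})(u)\,\big(1+100\,Y(a,v_1)\big),\qquad a=\frac u{1+s^2}.
\]
Fix $a$ and write $Y=Y(a,v_1)$, so that $\EE Y\le2$. The exponential formula for Poisson processes gives $\EE e^{2^dY}\le\exp\big(2(e-1)2^d\big)$. Hence $\mathbb P(Y\ge4)\le\exp(-2^{d-1})$.

To make this uniform in $a$, note that $\nabla_a\log q_{a,v_1}(x)=(x-\bar x)/v_1$, where $\bar x$ is the mean of $q_{a,v_1}$. Integration by parts gives $\|\bar x-a\|\le G\sqrt d$. So for $\|x\|\le d$, the map $a\mapsto\log q_{a,v_1}(x)$ is $O(d^3)$-Lipschitz on $\{\|a\|\le2d\}$. A union bound over a net of size $d^{O(d)}$ gives $Y\le8$ on this set, with probability $1-o(1)$.

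For $\|a\|>2d$, each point contributes at most $e^{-d^2/4}$. With probability $1-o(1)$ we have $|\cC|\le d^{O(d)}$, so $Y\le8$ there as well. The smoothed posterior then has LSI constant at most $801\,(3+1)<10^4$.

\paragraph{Step 3: a fixed query rarely returns an atom.} For a query $(z,\eta)$, put $v=\eta^2/(1+\eta^2)$ and $a=z/(1+\eta^2)$. The oracle returns either a draw from $\cN(a,vI)$ or a point of $\cC$. The second outcome has probability at most $\min\{1,100W\}$, where
\[
W=\lambda^{-1}\sum_{x\in\cC}h(x)\varphi_v(x-a).
\]
If $v\ge v_0$, then $\EE W\le(h*\varphi_v)(a)\le\delta$.

If $v<v_0$, then $\varphi_v(x-a)\le\varphi_{v_0}(x-a)$ whenever $\|x-a\|^2\ge v_0d$. Such points contribute at most $\delta$ to $\EE W$. The remaining ball has volume at most $(2\pi ev_0)^{d/2}$. With $c_1=1/(128\pi eC_G^2)$, it meets $\cC$ with probability at most $2^{-d}$. In both cases, the probability of returning an atom, averaged over $\cC$, is at most $100\delta+2^{-d}$.

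\paragraph{Step 4: adaptive algorithms.} Run an algorithm with $Q$ queries against the oracle for the prior $\cN(0,I_d)$. Its queries and output are independent of $\cC$, so its output lies in $\cC$ with probability zero. The run against $p^\star$ can be coupled to agree with this run until an atom is returned. By Step 3, the run against $p^\star$ outputs a point of $\cC$ with probability at most $Q(100\delta+2^{-d})$, averaged over $\cC$.

The conclusions of Steps 1 and 2 hold together with probability at least $1/2$. On that event, a successful algorithm outputs a point of $\cC$ with probability at least $25/26-1/2$. Hence $Q(100\delta+2^{-d})\ge1/5$.
\end{proof}

\subsection{The lower bounds in Theorem~\ref{thm:limit}}

In parts (ii) and (iii), $q_{0,1}$ is a product of identical factors with LSI constant at most $e$. Suppose that $\sin(\omega x+\phi)$ has mean $b>0$ under one factor, and that
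\begin{equation}\label{eq:freq}
e^{-v_0\omega^2/2}\le b/4 .
\end{equation}
Let $h$ be the indicator of $\{\sum_i\sin(\omega x_i+\phi)\ge db/2\}$. Under $\cN(a,v_0I)$, each summand has mean at most $b/4$. Hoeffding's inequality gives $\int hq_{0,1}\ge1-e^{-db^2/8}$ and $h*\varphi_{v_0}\le e^{-db^2/32}$. So whenever $db^2\ge16$, Lemma~\ref{lem:hide} applies with
\begin{equation}\label{eq:delta}
\delta=e^{-db^2/32}.
\end{equation}

\paragraph{Part (ii).} By flipping signs, assume $y=(1,\dots,1)$. One factor of $q_{0,1}$ has density $(1+\tanh\frac x{2\theta})\varphi_1(x)$. Take $\phi=0$, so that $ib=\int e^{i\omega x}\tanh(\frac x{2\theta})\varphi_1(x)\,\rmd x$. Shift the contour to $\mathrm{Im}\,x=2\pi\theta$, where the hyperbolic tangent is again bounded by one. This crosses a single pole, at $i\pi\theta$, where $\tanh\frac x{2\theta}$ has residue $2\theta$. Therefore
\begin{equation}\label{eq:b}
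b=b(\omega)=2\sqrt{2\pi}\,\theta\,e^{\pi^2\theta^2/2}\,e^{-\pi\theta\omega}+O_\theta(e^{-2\pi\theta\omega}).
\end{equation}
Take $\omega=C'/s^2$ with $C'$ large. Then \eqref{eq:freq} holds, and $b^2/32\ge2e^{-C/s^2}$ for some $C=C(\theta)\ge2$. For $s^2\ge2C/\log d$, we have $de^{-C/s^2}\ge\sqrt d$, and \eqref{eq:delta} gives the claim.

\paragraph{Part (iii).} The continuous density $f\propto e^\ell\varphi_1$ is not real-analytic, so its Fourier transform does not decay exponentially. Fix $\kappa>0$ with $36\kappa^2\le c_1c$. There are arbitrarily large $\omega$ with $b\coloneqq|\widehat f(\omega)|\ge e^{-\kappa\omega}$. Choose $\phi$ so that $\sin(\omega x+\phi)$ has mean $b$.

Put $d=\lceil e^{8\kappa\omega}\rceil$ and $s^2=c/\log d$. For large $\omega$, we have $v_0\omega^2/2\ge c_1c\,\omega/(18\kappa)\ge2\kappa\omega$, so \eqref{eq:freq} holds. Since $db^2\ge d^{3/4}$, \eqref{eq:delta} gives the claim.

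\paragraph{Part (iv).} Use Lemma~\ref{lem:hide} with $G=1$. Put $\omega^2=4\log d/v_0$ and $b=c_r\omega^{-r}\le1/2$, and define
\[
\ell(x)=\log(1+b\cos\omega x),\qquad h(x)=\prod_{i=1}^d\frac{1+\cos\omega x_i}{1+b/2}.
\]
For small $c_r$, the first $r$ derivatives of $\ell$ are bounded by one. The law $q_{0,1}$ has LSI constant at most $(1+b)/(1-b)\le3$.

Under any one-dimensional Gaussian of variance $v\ge v_0$, the means of $\cos\omega x$ and $\cos2\omega x$ are at most $d^{-2}$ in absolute value. So $1+b\cos\omega x$ has mean $1+O(d^{-2})$, while $(1+\cos\omega x)(1+b\cos\omega x)$ has mean $1+b/2+O(d^{-2})$. It follows that $\int hq_{a,v}=1+O(1/d)$, uniformly in $a$ and $v\in[v_0,1]$. Likewise, $h*\varphi_{v_0}\le2(1+b/2)^{-d}\le2e^{-bd/3}$. Since $b\asymp_r(s/\sqrt{\log d})^r$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:anneal}}

Assume $y=(1,\dots,1)$, and put $a=\eta/4\asymp1/\sqrt{\log d}$. The posterior is a product measure. For $s=\eta/2$, the negative log-density of each factor of $p_y*\varphi_{s^2}$ has second derivative at least $s^{-2}-a^2s^{-4}=3/\eta^2$. So $C_{\mathsf{LS}}\le\eta^2/3$ and $\gamma\ge3/7$. The first claim follows from \eqref{eq:main}.

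Under uncorrected \DPnP, the pixels are independent copies of a chain on $\{\pm a\}$. At level $\eta_k$, the stationary probability of $+a$ is $q(\eta_k^2)$, where $q(t)=(\sig*\varphi_t)(a)$. The correct probability is $q(0)$.

We have $q'(t)=\frac12(\sig'*\varphi_t)'(a)\le0$, because $\sig'*\varphi_t$ is even and log-concave. Since $\sig'''(0)<0$, we also have $q'(t)\le-ca$ when $t$ and $a$ are below an absolute constant. After decreasing $c$,
\[
E_k\coloneqq q(0)-q(\eta_k^2)\ge ca\min\{\eta_k^2,1\}.
\]
Let $Z_k$ be $q(0)$ minus the probability of $+a$ after $k$ iterations. Then $Z_0\ge ca$ and
\[
Z_{k+1}=(1-\lambda_k)Z_k+\lambda_kE_k,
\]
where $\lambda_k$ is the sum of the two flip probabilities. The kernel of a two-block Gibbs sampler is positive semidefinite, so $\lambda_k\in[0,1]$. Writing $\varphi=\varphi_{\eta_k^2}$, the \PCS{} density from $\pm a$ is at most $3\varphi(z\mp a)$. Hence
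\[
\lambda_k\le6\int\frac{\varphi(z-a)\varphi(z+a)}{\varphi(z-a)+\varphi(z+a)}\,\rmd z\le3e^{-a^2/(2\eta_k^2)}.
\]
Put $t_*=a^2/(2\log6K)$ and $E=cat_*$. At each step, either $\eta_k^2\le t_*$ and $\lambda_k\le1/(2K)$, or $E_k\ge E$. In both cases, $\min\{Z_{k+1},E\}\ge(1-\frac1{2K})\min\{Z_k,E\}$. Thus $Z_K\ge E/2$.

By Chebyshev's inequality for the number of positive pixels, total variation at most $1/2$ forces $Z_K=O(d^{-1/2})$. Therefore $\log6K\gtrsim a^3\sqrt d$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

By rescaling and flipping signs, assume $\theta=1$ and $y=(1,\dots,1)$. A Gaussian mixture with a given variance is also a Gaussian mixture with any smaller variance. So it suffices to treat $t=\eta^2=(1\mp\kappa)^2\,2\pi^2/\log d$.

\paragraph{Part (i).} For an even entire function $M$ that is bounded on $\{|\mathrm{Im}\,\omega|\le1\}$, let
\[
T[M](x)=\int M(\omega)\sech(\pi\omega)e^{i\omega x}\,\rmd\omega,\qquad\text{so that}\qquad T[1](x)=\sech(x/2).
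\]
The function $T[M]$ is even. For $x\ge0$, shift the contour to $\mathrm{Im}\,\omega=1$, which crosses the pole at $i/2$. This gives
\begin{equation}\label{eq:T}
|T[M](x)|\le C\sech(x/2)\Big(|M(i/2)|+\int|M(\xi+i)|e^{-\pi|\xi|}\,\rmd\xi\Big).
\end{equation}
Let $W=2\pi(1-\kappa)/t$ and $\chi=\mathbf 1_{[-W,W]}*\varphi_1$. For $|\mathrm{Im}\,\omega|\le1$ and $\xi=\mathrm{Re}\,\omega$,
\[
|\chi(\omega)|\le2e^{-(|\xi|-W)_+^2/2},\qquad|1-\chi(\omega)|\le2e^{-(W-|\xi|)_+^2/2}.
\]
Applying \eqref{eq:T} to $1-\chi$ gives $T[\chi]=(1+O(e^{-\pi W}))\,T[1]$, uniformly on $\RR$. Here $e^{-\pi W}=d^{-1/(1-\kappa)}$.

Next, $|e^{t\omega^2/2}-1|\le t|\omega|^2e^{t|\omega|^2/2}$. For $t\le1/2$, we also have
\[
t\xi^2/2-(|\xi|-W)_+^2/2\le\pi(1-\kappa)|\xi|+C .
\]
Applying \eqref{eq:T} to $(e^{t\omega^2/2}-1)\chi$ now shows that
\[
\nu_0\coloneqq T[e^{t\omega^2/2}\chi]=(1+O_\kappa(t))\,T[1].
\]
So $\nu_0>0$ for large $d$, and by construction $\nu_0*\varphi_t=T[\chi]$.

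Define the one-pixel surrogate $\nu(z)=\frac12e^{z/2-t/8}\nu_0(z-t/2)$. Since $\sig(x)=\frac12e^{x/2}\sech(x/2)$, completing the square gives
\[
(\nu*\varphi_t)(x)=\tfrac12e^{x/2}\,T[\chi](x)=\big(1+O(d^{-1/(1-\kappa)})\big)\sig(x).
\]
The product over the $d$ pixels equals $(1+o(1))e^{\cL}$ uniformly on $\RR^d$, which proves (i).

\paragraph{Part (ii).} Let $q$ be the convolution of any surrogate likelihood with $\varphi_t$, and let $D$ be the oscillation of $\cL-\log q$ over $\RR^d$. We show that $D\to\infty$, and may assume that $D$ is finite. Put $\omega=2\pi(1+\kappa)/t$ and $h_\pm(x)=\prod_i(1\pm\sin\omega x_i)$. By \eqref{eq:b}, $b=b(\omega)\asymp d^{-1/(1+\kappa)}$, and
\[
\frac{\int h_+e^{\cL}\varphi_1}{\int h_-e^{\cL}\varphi_1}=\Big(\frac{1+b}{1-b}\Big)^d\ge e^{2bd}.
\]
The function $q\varphi_1$ is a mixture of Gaussians with variance $t/(1+t)$. Under each of them,
\[
|\EE\sin\omega x_i|\le e^{-t\omega^2/(2+2t)}=d^{-1/(1+t)}=O(1/d).
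\]
So the same ratio, with $q$ in place of $e^\cL$, is $O(1)$. The two ratios differ by a factor of at most $e^D$. Hence $D\ge2bd-O(1)\to\infty$.

Choose two points at which the values of $\cL-\log q$ differ by at least $bd$. Put the prior on these two points, weighted so that the posterior odds of the point with the larger value are $e^{bd/2}$. Its odds under the stationary law are then at most $e^{-bd/2}$. \qed

\end{document}
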